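\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{First-Order Methods with Less Than One Running Sum:\\
Partial Momentum, Stored Gradients and the Limits of Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

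\begin{abstract}
Nesterov's method minimizes a smooth convex function on $\R^d$ at the optimal rate $O(1/N^2)$ with one auxiliary vector, a running sum of past gradients. We ask whether a whole running sum is necessary. A method could instead keep fewer than $d$ linear measurements of the past, along directions that change at every step. It could also keep a selection of past gradients without summing them.

We prove that these substitutes fail, even together. In high dimension, no fixed-coefficient method that stores $(1-\delta)d$ scalars and $N^{o(1)}$ past gradients attains the rate $O(1/N^2)$. The coefficients may be arbitrary matrices and may depend on the iteration and on the horizon. The proof reads a Performance Estimation certificate as a Markov chain on the iterations.

Both restrictions are needed: we construct methods that attain the rate with $(1-O(1/N))d$ scalars, or with $N^\varepsilon$ past gradients for any fixed $\varepsilon>0$. For time-invariant recurrences on strongly convex functions, one missing scalar already brings the complexity back to the order of gradient descent.
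\end{abstract}

\section{Introduction}

The storage needed by a first-order method can be read from its coefficients. Vernimmen, Glineur, Goujaud and Taylor~\cite{VGGT} view a method
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\frac1L\sum_{i=0}^kH_{k,i}\nabla f(x_i),\qquad k=0,\dots,N-1,
\end{equation}
as a linear time-varying system fed with gradients, and define its memory as the least number of vectors in the state of this system. Gradient descent has memory zero, and Nesterov's method~\cite{Nes} has memory one. Since the coefficients $H_{k,i}$ are scalars, nothing lies in between. We study whether acceleration can start before one whole running sum is stored.

There are two natural ways to store less. The first is to allow matrices $H_{k,i}\in\R^{d\times d}$ and a state of $m<d$ scalars, in the spirit of optimizers that keep momentum in a moving subspace~\cite{GaLore}. The second is to keep $r$ past gradients as they are, either the most recent ones or any other selection. We call a method that uses both an \emph{$(m,r)$-method}. Its performance is
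\[
\Err:=\sup\frac{f(x_N)-f(x_\star)}{L\norm{x_0-x_\star}^2},
\]
where the supremum is over $L$-smooth convex functions $f$ on $\R^d$, minimizers $x_\star$ of $f$, and $x_0\ne x_\star$.

Counting dimensions does not answer the question. The directions left out of the state may change at every step, a discarded gradient may be recovered by querying the same point again, and long steps may replace momentum. On quadratics, long steps give the rate $O(1/N^2)$ with no memory at all~\cite{Young}.

We obtain the following results, summarized in Table~\ref{tab:summary}.
\begin{enumerate}
\item \textbf{A whole running sum is necessary (Sections~\ref{sec:model} and~\ref{sec:lower}).} If $m\le(1-\delta)d$ for a fixed $\delta>0$, $r=N^{o(1)}$, and $d$ is large, then $N^2\Err\to\infty$. We assume nothing about the signs, the size or the structure of the coefficients.

\item \textbf{Acceleration with partial momentum (Section~\ref{sec:partial}).} With $m=(1-\delta)d$ and $r=0$, resetting the momentum one group of coordinates at a time gives $\Err=O(\delta/N+1/N^2)$.

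\item \textbf{Acceleration with stored gradients (Section~\ref{sec:stored}).} With $m=0$ and $r=O(kN^{1/k})$, a nested method gives $\Err\le C^k/N^2$. Thus the optimal rate can be reached without running sums if and only if polynomially many gradients are stored, although $O(\log^2N)$ gradients give $N^{-2+o(1)}$.

\item \textbf{Time-invariant recurrences (Section~\ref{sec:lti}).} If $m<d$, a time-invariant recurrence has the linear rate $1-O(\mu/L)$ at best, already on $\mu$-strongly convex quadratics. With $m=d$, the Triple Momentum Method has the rate $1-\sqrt{\mu/L}$~\cite{TMM}.
\end{enumerate}

\begin{table}[ht]
\caption{Storage and worst-case error. The last row concerns the linear rate in the strongly convex case.}
\label{tab:summary}
\centering
\begin{tabular}{lllll}
\toprule
Scalars $m$ & Gradients $r$ & Bound & Status & Source\\
\midrule
$d$ & $0$ & $\Theta(N^{-2})$ & optimal & \cite{Nes,Drori}\\
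$0$, scalar coefficients & $0$ & $\Theta(N^{-\log_2(1+\sqrt2)})$ & optimal & \cite{AP,JH}\\
$(1-\delta)d$ & $N^{o(1)}$ & $\omega(N^{-2})$ & lower bound & Thm.~\ref{thm:lower}\\
$(1-\delta)d$ & $0$ & $O(\delta/N+N^{-2})$ & upper bound & Thm.~\ref{thm:partial}\\
$0$ & $6kN^{1/k}$ & $C^kN^{-2}$ & upper bound & Thm.~\ref{thm:stored}\\
$d-1$, time-invariant & $0$ & $1-\Theta(\mu/L)$ & optimal & Thm.~\ref{thm:lti}\\
\bottomrule
\end{tabular}
\end{table}

The closest lower bounds concern gradient descent with predetermined scalar step sizes. Ma and Chen~\cite{MC} excluded the rate $O(1/N^2)$ for this class. Ye and Liu~\cite{YL} reached the exponent of the silver schedule~\cite{AP}, and Jeong and Hong~\cite{JH} its exact order, for steps of any sign. Their hard functions are built along the trajectory, using that each step is parallel to the current gradient. We know of no bound beyond the universal $\Omega(1/N^2)$ that allows partial momentum, or stored gradients with arbitrary coefficients. Lower bounds on the number of bits, such as~\cite{MSSV}, concern nonsmooth problems and memory superlinear in $d$.

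Our proof works on the dual side of Performance Estimation~\cite{THG}. It uses the backward elimination of multipliers of Grimmer, Jo and Park~\cite{GJP}, also used in~\cite{VGGT}, which we write in terms of first passages of a Markov chain. For time-invariant methods, Arjevani, Shalev-Shwartz and Shamir~\cite{ASS} relate the rate to the number of whole stored vectors. Section~\ref{sec:lti} follows the gain-margin approach to such bounds; see~\cite{WCJG}.

\section{Methods with less than one running sum}\label{sec:model}

Until Section~\ref{sec:lti} included, we rescale $f$ so that $L=1$. We write $g_k:=\nabla f(x_k)$.

\begin{definition}[$(m,r)$-method]\label{def:mr}
A method is an \emph{$(m,r)$-method} if there are index sets $R_k$ with
\[
R_0=\emptyset,\qquad R_{k+1}\subseteq R_k\cup\{k\},\qquad |R_k|\le r,
\]
and linear maps $\mathcal L_k$ such that
\[
(x_{k+1}-x_k,\ s_{k+1})=\mathcal L_k\bigl(s_k,\ (g_i)_{i\in R_k\cup\{k\}}\bigr),\qquad s_k\in\R^m,\quad s_0=0.
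\]
The sets and the maps may depend on $N$ and $d$, but not on $f$.
\end{definition}

A memory-one method of~\cite{VGGT} is a $(d,0)$-method, and gradient descent with matrix step sizes is a $(0,0)$-method. If $H$ has $r$ nonzero subdiagonals, or if the method restarts every $r$ steps, it is a $(0,r)$-method. A method that stores what it likes, but compresses it linearly to $m$ scalars every $r$ steps, is an $(m,r)$-method.

\begin{theorem}[lower bound]\label{thm:lower}
Let $0<\delta\le1$, and let $r\ge0$ and $p\ge2$ be integers. Assume that $N\ge(r+p)^{8^p}$ and $d\ge2(N+2)^7/\delta$. Then every $(m,r)$-method with $m\le(1-\delta)d$ satisfies
\[
\Err\ge10^{-4}\,\frac{\delta^2p^{1/3}}{(N+1)^2}.
\]
\end{theorem}

If $r=N^{o(1)}$, every fixed $p$ is admissible for large $N$, so $N^2\Err\to\infty$. If $r$ is polylogarithmic in $N$, the bound is of order $\delta^2(\log\log N)^{1/3}/N^2$.

\begin{remark}[size of the gap]
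Theorem~\ref{thm:lower} is an asymptotic separation, and for scalar $(0,0)$-methods it is much weaker than~\cite{JH}. A polynomial gap is impossible for the whole class, since $r=O(\log^2N)$ allows $N^{-2+o(1)}$ (Section~\ref{sec:stored}). We do not determine the exact growth of $N^2\Err$. In particular, we do not know whether it is polynomial for $m=d/2$ and $r=0$. Adaptive and randomized methods are not covered.
\end{remark}

\section{From certificates to random walks}\label{sec:lower}

\subsection{Certificates}

A \emph{trial} consists of arbitrary vectors $x_0,g_0,\dots,g_N\in\R^d$ and numbers $h_0,\dots,h_N$. Feeding the method with the vectors $g_k$ defines $x_1,\dots,x_N$. Let
\[
y_k:=x_k-g_k,\qquad \chi_k:=x_0-y_k=\sum_{i\le k}W_{k,i}g_i,
\]
where the matrices $W_{k,i}$ depend only on the method and $W_{k,k}=I$. With $y_\star=g_\star=0$ and $h_\star=0$, let
\[
I_{ij}:=h_i-h_j-\ip{g_j}{y_i-y_j},\qquad i\ne j\in\{\star,0,\dots,N\}.
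\]
For $h_k=f(x_k)-\frac12\norm{g_k}^2$, the conditions $I_{ij}\ge0$ are the interpolation inequalities of~\cite{THG}. A \emph{certificate} consists of numbers $\tau\ge0$ and $\lambda_{ij}\ge0$ such that
\begin{equation}\label{eq:cert}
h_N+\sum_{i\ne j}\lambda_{ij}I_{ij}\le\tau\norm{x_0}^2\qquad\text{for every trial.}
\end{equation}

\begin{proposition}[bound on certificates]\label{prop:cert}
Let $p\ge2$ and $N\ge(r+p)^{8^p}$. In every dimension $d$, each certificate of an $(m,r)$-method with $m\le(1-\delta)d$ satisfies $\tau\ge\delta^2p^{1/3}/\bigl(656(N+1)^2\bigr)$.
\end{proposition}

Appendix~\ref{app:duality} deduces Theorem~\ref{thm:lower} from this proposition. The rest of the section proves it for a fixed certificate.

The idea is to split time into segments and, on each of them, to test~\eqref{eq:cert} with gradients orthogonal to the motion produced by the state. Multipliers that link distant iterations obstruct this argument in two ways. They can compare the current position with a much older one, and they can tie a current gradient to much older gradients. Lemmas~\ref{lem:variation} and~\ref{lem:clip} control these effects without any bound on the multipliers or on the method.

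\subsection{The walk}

The coefficient of $h_k$ in~\eqref{eq:cert} must vanish, so
\begin{equation}\label{eq:flow}
\Lambda_k:=\sum_i\lambda_{ik}=\sum_j\lambda_{kj}+\mathbf 1_{k=N}\qquad(0\le k\le N),
\end{equation}
where the sums include $\star$. Summing over $k$ gives $\sigma:=\sum_j\lambda_{\star j}\ge1$. The \emph{walk} $X_0,X_1,\dots$ is the Markov chain on $\{0,\dots,N\}$ that starts at $j$ with probability $\lambda_{\star j}/\sigma$, moves from $i$ to $j$ with probability $\lambda_{ij}/\Lambda_i$, and stops with the remaining probability.

Let $\V$ be the set of indices that the walk can reach. By~\eqref{eq:flow}, a set of indices that no flow enters is left by no flow, and conversely. Hence no flow enters $\V$ from the other indices, and $\V$ contains no closed class, so the walk stops almost surely. The expected number of visits to $j\in\V$ is then $\nu_j=\Lambda_j/\sigma$, since these numbers solve the balance equations. From now on, sums over iterations are restricted to $\V$. We write $\P_j$ and $\E_j$ for the walk started at $j$.

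A \emph{test} is a map $g:\V\to\R^{d\times d}$, extended by zero to the other indices. Feeding the method column by column defines matrices $\chi_k[g]$. On matrices, we use $\ip AB:=\operatorname{tr}(A^\top B)/d$ and the associated norm $|\cdot|$. With $g'(X_1):=0$ if the walk has stopped, let
\[
Q(g',g):=\sum_i\nu_i\ip{g'(i)-\E_ig'(X_1)}{\chi_i[g]}.
\]
Apply~\eqref{eq:cert} to the columns of $g$ and of a matrix $x_0$. Since $y_i-y_j=\chi_j-\chi_i$ and $y_\star-y_j=\chi_j-x_0$, this gives $\sigma Q(g,g)\ge\sigma\ip{\E g(X_0)}{x_0}-\tau|x_0|^2$. As $\sigma\ge1$, every test satisfies
\begin{equation}\label{eq:energy}
Q(g,g)\ge0,\qquad|\E g(X_0)|^2\le4\tau\,Q(g,g).
\end{equation}

Let $M:=\min_tX_t$. For $i<j$, let $c_{ji}$ be the $\P_j$-probability that the first visited index below $j$ is $i$. Set
\begin{gather*}
b_j:=\P_j(M=j)=1-\sum_{i<j}c_{ji},\qquad
\partial g(j):=g(j)-\sum_{i<j}c_{ji}\,g(i),\\
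T_j:=\nu_j\,\P_j(\text{the walk stops or goes below $j$ before returning to $j$}).
\end{gather*}
Let $M':=\min_{t\ge1}X_t$, which is $+\infty$ if the walk stops at once. For $i<k$, set
\[
\varphi_k:=\nu_k\P_k(M'>k),\qquad\varphi_{ik}:=\nu_i\P_i(M'=k),\qquad\varphi_{-1,k}:=\P(M=k).
\]
The auxiliary index $-1$ has $\varphi_{-1}:=1$ and $\chi_{-1}:=0$, and is included in sums over the first index of $\varphi_{ik}$. Successive excursions from $k$ are independent, so $\varphi_k=b_kT_k$. Finally, define the \emph{increments}
\[
Y_k[g]:=\sum_{i<k}\varphi_{ik}\bigl(\chi_k[g]-\chi_i[g]\bigr).
\]

\begin{lemma}[increments]\label{lem:inc}
(i) We have $\sum_i\varphi_{ik}=\varphi_k\le1$ and $\sum_{i,k}\varphi_{ik}(k-i)\le N+1$. With $[i]$ the unit mass at $i$, each $\mu_t:=[-1]+\sum_{k\le t}\sum_i\varphi_{ik}([k]-[i])$ is a probability measure.\\
(ii) If $g'(j)=\P_j(M=k)Z$ for a matrix $Z$, then $Q(g',g)=\ip Z{Y_k[g]}$ and $\partial g'(j)=b_kZ\mathbf 1_{j=k}$.\\
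(iii) We have $|Y_k[g]|\le2\sqrt{\varphi_k}\sum_{j\le k}\sqrt{T_j}\,|\partial g(j)|$.
\end{lemma}

\begin{proof}
For $u(j)=\P_j(M=k)$, the number $\nu_i(u(i)-\E_iu(X_1))$ equals $-\varphi_{ik}$ for $i<k$, $\varphi_k$ for $i=k$, and $0$ for $i>k$. These numbers add up to $\E u(X_0)=\varphi_{-1,k}$. This gives $\sum_i\varphi_{ik}=\varphi_k$ and the first part of~(ii). Since $\sum_k\varphi_{ik}\le\varphi_i$, the measures $\mu_t$ are nonnegative. The rest of~(i) follows from $\mu_k(\{k\})=\varphi_k$ and from the mean of $\mu_N$ being at most $N$.

Let $\pi_k(j)$ be the $\P_j$-probability that the first visited index not exceeding $k$ is $k$. The Markov property gives $u=b_k\pi_k$ and $\partial\pi_k(j)=\mathbf 1_{j=k}$. This completes~(ii) and shows that $g=\sum_j\pi_j\,\partial g(j)$.

The number $\nu_i(\pi_k(i)-\E_i\pi_k(X_1))$ is $0$ for $i>k$ and $T_k$ for $i=k$, whereas $\chi_i[\pi_jZ']$ is $0$ for $i<j$ and $Z'$ for $i=j$. Hence $Q(\pi_kZ,\pi_jZ')$ is $0$ for $k<j$ and $T_k\ip Z{Z'}$ for $k=j$. For $k>j$, the nonnegativity in~\eqref{eq:energy} then bounds its absolute value by $2\sqrt{T_kT_j}\,|Z||Z'|$. Since $b_k\sqrt{T_k}\le\sqrt{\varphi_k}$, (iii) follows.
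\end{proof}

\subsection{Long-range multipliers}

The first estimate bounds the variation of the positions in terms of the increments. It uses a potential of the kind that bounds total variation in averaging dynamics~\cite{HT}.

\begin{lemma}[variation]\label{lem:variation}
There are numbers $\omega_j(i,k)\ge0$ such that $\sum_{i,k}\omega_j(i,k)\le3$ for every $j$, $\omega_j(i,k)\le\varphi_{ik}$ whenever $i<j$, and, for every test,
\[
\varphi_k\varphi_{ik}\,|\chi_k[g]-\chi_i[g]|\le\sum_{j\le k}\omega_j(i,k)\,|Y_j[g]|.
\]
\end{lemma}

\begin{proof}
Only indices $k$ with $\varphi_k>0$ matter. On these, define $v_j$ by $v_j(-1)=0$ and $\sum_i\varphi_{ik}(v_j(k)-v_j(i))=\mathbf 1_{k=j}$. Then $v_j\ge0$, $v_j(k)=0$ for $k<j$, and $\chi_k=\sum_jv_j(k)Y_j$. Take
\[
\omega_j(i,k):=\varphi_k\varphi_{ik}|v_j(k)-v_j(i)|.
\]
The last claim is then immediate, and the second follows from $\varphi_kv_j(k)\le\int v_j\,d\mu_k\le1$.

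For the first, let $v=v_j$, $G_t:=\iint|v(i)-v(i')|\,d\mu_t(i)\,d\mu_t(i')$ and $\bar v_k:=\sum_i\varphi_{ik}v(i)/\varphi_k$. The law of $v$ under $\mu_k$ is obtained from its law under $\mu_{k-1}$ in two operations. First, the masses $\varphi_{ik}$ are merged at their mean $\bar v_k$. By convexity, this does not increase their mean distance to any other point, so $G$ decreases by at least
\[
\sum_{i,i'}\varphi_{ik}\varphi_{i'k}|v(i)-v(i')|\ge\varphi_k\sum_i\varphi_{ik}|v(i)-\bar v_k|.
\]
Second, the merged mass is moved to $v(k)$, which increases $G$ by at most $2\varphi_k|v(k)-\bar v_k|=2\cdot\mathbf 1_{k=j}$. Since $G_{-1}=0\le G_N$, the decreases add up to at most $2$. Replacing $\bar v_k$ by $v(k)$ adds at most $\varphi_j\le1$.
\end{proof}

For the second estimate, let $J$ be an interval of indices, split into consecutive segments $S_1,S_2,\dots$. Let
\begin{equation}\label{eq:uw}
u_e(j):=\P_j(M\in S_e),\qquad\beta:=\sum_eu_e,\qquad w_e:=\min(u_e,\beta-u_e),\qquad w:=\sum_ew_e.
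\end{equation}
These functions vanish before $J$. At each index $j$, we have $w_e(j)=u_e(j)$ for all $e$ but at most one.

\begin{lemma}[clipping]\label{lem:clip}
For every $j\in J\cap\V$, $\sum_e\sqrt{T_j}\,|\partial w_e(j)|\le2\sqrt{w(j)}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}

\emph{The time scale.} Let $N':=N+1$. The $p$ ranges $[a,a^8)$ with $a=(r+p)^{8^t}$, $0\le t<p$, are disjoint. By Lemma~\ref{lem:variation}, one of them satisfies
\begin{equation}\label{eq:scale}
\sum_j\P_j\bigl(a\le j-M<a^8\bigr)+\sum_j\ \sum_{a\le k-i<a^8}\omega_j(i,k)\le\frac{4N'}p.
\end{equation}
Fix this $a$, and set $\ell:=a^2$, $n:=a^6\le N$ and $\eta:=p^{-1/3}$. Split $\{0,\dots,N\}$ into intervals $J$ of length $n$, and these into segments of length $\ell$, except for a shorter last interval and last segment. There are at most $2N'/n$ intervals. Define $w$ on each interval by~\eqref{eq:uw}, and let
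\[
\Omega_J:=\sum_{j,k\in J}\ \sum_{i<k-\ell}\omega_j(i,k),\qquad
\Gamma_J:=(r+2\ell)\ell+2\sum_{j\in J}\sqrt{w(j)}.
\]
Since $w\le1$, we have $\Gamma_J\le3a^4+2n\le3n$. We claim that
\begin{equation}\label{eq:small}
\sum_J\Omega_J\le\frac{5N'}p,\qquad\sum_J\Gamma_J\le\frac{13N'}{\sqrt p}.
\end{equation}
In the first sum, the terms with $k-i<a^8$ are bounded by~\eqref{eq:scale}. The others have $i<j$, so they add up to at most $nN'/a^8\le N'/p$, by Lemmas~\ref{lem:variation} and~\ref{lem:inc}(i).

For the second sum, if $j\in S_e$, then $w(j)\le2\P_j(M\in J\setminus S_e)$. This event implies $a\le j-M<a^8$, unless $j$ is among the first $a$ indices of $S_e$. There are at most $2N'/a$ such indices, so $\sum_jw(j)\le12N'/p$. The Cauchy--Schwarz inequality gives $\sum_J\Gamma_J\le6N'/a^2+2N'\sqrt{12/p}$, which implies the claim.

\emph{The test.} Fix $J$. For each of its segments, let
\[
\widetilde Y_e[g]:=\sum_{\substack{k\in S_e\\\varphi_k\ge\eta^2}}\ \sum_{k-\ell\le i<k}\varphi_{ik}\bigl(\chi_k[g]-\chi_i[g]\bigr).
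\]
Let $t:=\max(0,\min S_e-\ell)$ and $A_e:=R_t\cup\{t,\dots,\max S_e\}$, so that $|A_e|\le r+2\ell$. By Definition~\ref{def:mr}, $\widetilde Y_e[g]$ is the sum of $C_es_t$, for a fixed matrix $C_e\in\R^{d\times m}$, and of a linear function of the values of $g$ on $A_e$. Let $Z_e$ be the orthogonal projector onto $(\operatorname{range}C_e)^\perp$. Then $\operatorname{tr}Z_e\ge\delta d$, $|Z_e|\le1$, and
\begin{equation}\label{eq:local}
\ip{Z_e}{\widetilde Y_e[g]}\text{ depends only on the values of $g$ on }A_e.
\end{equation}
This is the only use of the memory restriction. Our test is $g^J:=\sum_eu_eZ_e$. With $F_e[g]:=\sum_{k\in S_e}\ip{Z_e}{Y_k[g]}$, Lemma~\ref{lem:inc}(ii) and the inequality $|A|\ge\operatorname{tr}A/d$ give
\begin{equation}\label{eq:test}
Q(g^J,g^J)=\sum_eF_e[g^J],\qquad|\E g^J(X_0)|\ge\delta\,\P(M\in J).
\end{equation}

\emph{Its energy.} For a test $g$ that vanishes before $J$, let $\norm g_J:=\sum_{j\in J}\sqrt{T_j}\,|\partial g(j)|$. Its increments vanish before $J$, and $|Y_k[g]|\le2\sqrt{\varphi_k}\norm g_J$ for $k\in J$. We use this bound for the indices with $\varphi_k<\eta^2$, and Lemma~\ref{lem:variation} for the remaining terms with $i<k-\ell$. This gives
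\begin{equation}\label{eq:error}
|F_e[g]|\le2|S_e|\,\norm g_J,\qquad
\bigl|F_e[g]-\ip{Z_e}{\widetilde Y_e[g]}\bigr|\le2\epsilon_e\norm g_J,
\end{equation}
where
\[
\epsilon_e:=\eta|S_e|+\eta^{-2}\sum_{j\in J,\,k\in S_e}\ \sum_{i<k-\ell}\omega_j(i,k),
\qquad\sum_e\epsilon_e\le\eta n+\eta^{-2}\Omega_J.
\]
By Lemma~\ref{lem:inc}(ii), $\norm{u_eZ_e}_J\le|S_e|$, so $\norm{g^J}_J\le n$.

Fix $e$, and let $\mathcal B$ be the set of $e'$ such that $u_{e'}\ne w_{e'}$ somewhere on $A_e$. Each index of $A_e$ contributes at most one element, so $|\mathcal B|\le r+2\ell$. The test
\[
\hat g:=\sum_{e'\in\mathcal B}u_{e'}Z_{e'}+\sum_{e'\notin\mathcal B}w_{e'}Z_{e'}
\]
agrees with $g^J$ on $A_e$, and $\norm{\hat g}_J\le\Gamma_J$ by Lemma~\ref{lem:clip}. By~\eqref{eq:local} and~\eqref{eq:error},
\[
F_e[g^J]\le F_e[\hat g]+2\epsilon_e(n+\Gamma_J)\le2|S_e|\Gamma_J+8n\epsilon_e.
\]
Summing over the segments and the intervals, and using~\eqref{eq:small}, gives
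\[
\sum_JQ(g^J,g^J)\le nN'\bigl(26p^{-1/2}+16\eta+40\eta^{-2}p^{-1}\bigr)\le82\,nN'p^{-1/3}.
\]

\emph{Conclusion.} The probabilities $\P(M\in J)$ add up to one. By the Cauchy--Schwarz inequality, \eqref{eq:energy} and~\eqref{eq:test},
\[
\delta^2\le\frac{2N'}n\sum_J\delta^2\,\P(M\in J)^2\le\frac{8N'\tau}n\sum_JQ(g^J,g^J)\le656\,\tau N'^2p^{-1/3}.
\]
This proves Proposition~\ref{prop:cert}.\qed

\section{Acceleration beyond the thresholds}

\subsection{Partial momentum}\label{sec:partial}

We start from the scheme of Auslender and Teboulle~\cite{AT} and reset the momentum on $d-m$ coordinates at every step. Each coordinate pays for its future resets through additional damping. As in~\cite{SBC}, this damping lets the potential control the distance from the iterate to $x_\star$.

Let $E_0,\dots,E_{N-1}$ be sets of $d-m$ coordinates, taken cyclically. Let $\Theta_k$ be the diagonal matrix that counts, for each coordinate, the sets among $E_k,\dots,E_{N-1}$ that contain it, and write $\norm v_\Theta^2:=v^\top\Theta v$. With $\theta_k:=2/(k+2)$ and $y_0=z_0=x_0$, the method computes
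\begin{equation}\label{eq:partial}
\begin{aligned}
x_k&=(1-\theta_k)y_k+\theta_kz_k,\\
\tilde z&=\operatorname*{arg\,min}_z\ \tfrac{k+1}2\ip{g_k}z+\tfrac12\norm{z-z_k}^2+\tfrac{\theta_k}2\norm{z-y_k}_{\Theta_k}^2,\\
y_{k+1}&=(1-\theta_k)y_k+\theta_k\tilde z,\\
z_{k+1}&=y_{k+1}\text{ on the coordinates in }E_k,\text{ and }\tilde z\text{ on the others},
\end{aligned}
\end{equation}
for $0\le k<N$, and returns $x_N:=y_N$. Its state $z_k-y_k$ is supported on $m$ prescribed coordinates, so it is an $(m,0)$-method.

\begin{theorem}[rate with partial momentum]\label{thm:partial}
For $m=(1-\delta)d$, the method~\eqref{eq:partial} satisfies
\[
\Err\le\frac{2(1+\lceil\delta N\rceil)}{N(N+1)}.
\]
\end{theorem}

\begin{proof}
Take $x_\star=0$ and $f(x_\star)=0$. With $A_k:=k(k+1)/4$, let
\[
V_k:=A_kf(y_k)+\tfrac12\norm{z_k}^2+\tfrac12\norm{y_k}_{\Theta_k}^2.
\]
We have $A_{k+1}\theta_k=(k+1)/2$ and $A_{k+1}\theta_k^2\le1$. Smoothness and convexity at $x_k$, followed by the optimality of $\tilde z$, give
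\begin{align*}
A_{k+1}f(y_{k+1})-A_kf(y_k)&\le\tfrac{k+1}2\ip{g_k}{\tilde z}+\tfrac12\norm{\tilde z-z_k}^2\\
&\le\tfrac12\bigl(\norm{z_k}^2-\norm{\tilde z}^2\bigr)+\tfrac{\theta_k}2\bigl(\norm{y_k}_{\Theta_k}^2-\norm{\tilde z}_{\Theta_k}^2\bigr).
\end{align*}
By convexity, the last term is at most $\frac12(\norm{y_k}_{\Theta_k}^2-\norm{y_{k+1}}_{\Theta_k}^2)$. Since $\Theta_k-\Theta_{k+1}$ is the projector onto the coordinates in $E_k$, the reset satisfies
\[
\norm{z_{k+1}}^2+\norm{y_{k+1}}_{\Theta_{k+1}}^2\le\norm{\tilde z}^2+\norm{y_{k+1}}_{\Theta_k}^2.
\]
Hence $V_{k+1}\le V_k$, and the claim follows from $\Theta_0\preceq\lceil\delta N\rceil I$.
\end{proof}

\subsection{Stored gradients}\label{sec:stored}

To avoid sums, we arrange that the last gradient of a run can stand for the whole run. The construction nests accelerated methods, as in~\cite{LMH}. Its analysis is anchored at the last point, like that of OGM-G~\cite{KF}, and it propagates an inequality similar to the $s$-composability of~\cite{GSW}.

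Every $1$-smooth convex $f$ is the Moreau envelope of a closed convex function $h\ge f$ with the same minimizers and minimum. A query at $x$ gives the proximal point $y=x-\nabla f(x)$ of $h$ and the subgradient $\nabla f(x)\in\partial h(y)$. We consider procedures that start from a point $y_0$ and return the pair $(y,g)$ of their last query. Such a procedure has \emph{strength} $\lambda$ if, for every closed convex $h$ and every $y_0$ in its domain,
\[
h(y_0)-h(y)\ge\frac\lambda2\norm g^2+\frac1{2\lambda}\norm{y_0-y}^2.
\]
A single query at $y_0$ has strength $1$.

A \emph{call with tilt} $u$ runs the procedure on $h+\ip u\cdot$. This amounts to subtracting $u$ from its query points and adding $u$ to the answers. Let $g\in\partial h(y)$ be the last answer before this addition, and define $v$ by $y_0-y=\lambda(u+v)$. The strength inequality becomes
\begin{equation}\label{eq:tilt}
h(y_0)-h(y)\ge\lambda\bigl(\tfrac12\norm g^2+\ip gu+\tfrac12\norm v^2\bigr).
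\end{equation}
The vector $v$ is a sum of many gradients, so it is not available to the caller.

\begin{lemma}[nesting]\label{lem:nest}
For every integer $K\ge2$, there is $\Lambda\in[K^2/24,K^2]$ such that $K$ successive calls to a procedure of strength $\lambda$ form a procedure of strength $\Lambda\lambda$. The tilt of each call is a fixed linear combination of the last gradients of the preceding calls.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:nest}.
\end{proof}

\begin{theorem}[rate with stored gradients]\label{thm:stored}
There is an absolute constant $C$ such that, for all $k\ge1$ and $N\ge11\cdot2^k$, some $(0,r)$-method with scalar coefficients and $r\le6kN^{1/k}$ satisfies $\Err\le C^k/N^2$.
\end{theorem}

\begin{proof}
Let $K:=\lfloor(N/11)^{1/k}\rfloor\ge2$. Lemma~\ref{lem:nest} gives procedures $\mathcal P_i$ with $K^i$ queries and strength $\Lambda^i$. The method takes two unit gradient steps, which lead to a point $y_0$. It then calls each of $\mathcal P_0,\dots,\mathcal P_{k-1}$ in turn $5K$ times, and stays at the last point. This uses at most $11K^k\le N$ queries.

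Let call $j$ have strength $\lambda_j$ and return $(y_j,g_j)$. Starting from $A_0=2$ and $P_0=0$, its tilt $u_j$ is given by
\[
a_j=\sqrt{\lambda_jA_{j-1}},\quad A_j=A_{j-1}+a_j,\quad
u_j=\frac{a_jP_{j-1}}{\lambda_jA_j},\quad P_j=P_{j-1}-\lambda_ju_j+a_jg_j.
\]
Each query point is the previous proximal point minus the sum of the tilts in force. These tilts involve at most $5kK$ gradients at the outer level and $K$ at each active inner level. Hence $r\le6kK$.

Take $x_\star=0$ and $h(x_\star)=0$, and let $z_j:=y_j-P_j$ and $V_j:=A_jh(y_j)+\frac12\norm{z_j}^2$. A proximal step from $x$ to $y$ does not increase $h$ and satisfies $h(y)\le\frac12(\norm x^2-\norm y^2)$, so $V_0\le\frac12\norm{x_0}^2$. With $z':=z_{j-1}-\lambda_jv_j$, we have $z_j=z'-a_jg_j$ and $a_j(y_j-z')=\lambda_jA_{j-1}u_j$. Combining~\eqref{eq:tilt} with $h(y_j)\le\ip{g_j}{y_j}$ gives
\begin{align*}
A_jh(y_j)-A_{j-1}h(y_{j-1})&\le a_j\ip{g_j}{z'}-\tfrac12a_j^2\norm{g_j}^2-\tfrac12\lambda_jA_{j-1}\norm{v_j}^2\\
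&=\tfrac12\norm{z_{j-1}-\lambda_jv_j}^2-\tfrac12\lambda_jA_{j-1}\norm{v_j}^2-\tfrac12\norm{z_j}^2.
\end{align*}
If $\lambda_j\le A_{j-1}/2$, maximizing over $v_j$ yields
\[
V_j\le\frac{V_{j-1}}{1-\lambda_j/A_{j-1}}\le e^{2\lambda_j/A_{j-1}}V_{j-1}.
\]
Suppose that $A\ge2\Lambda^i$ before the calls to $\mathcal P_i$, as is the case for $i=0$. Each of these calls increases $\sqrt{A/\Lambda^i}$ by at least $1/3$. After them, $A\ge2K^2\Lambda^i\ge2\Lambda^{i+1}$, and their ratios $\lambda_j/A_{j-1}$ add up to at most $\sum_{t\ge0}(\sqrt2+t/3)^{-2}<3$. By induction, the last point $y$ satisfies
\[
f(y)\le h(y)\le\frac{e^{6k}\norm{x_0}^2}{4\Lambda^k}.
\]
Finally, $\Lambda^k\ge(K^2/24)^k\ge N^2/(121\cdot96^k)$.
\end{proof}

Taking $k=\lceil\log N/\log\log N\rceil$ for large $N$ gives $\Err\le N^{-2+o(1)}$ with $r=O(\log^2N)$. Taking $k$ fixed shows that the condition on $r$ in Theorem~\ref{thm:lower} is the right one.

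\begin{corollary}[threshold]
Fix $0<\delta\le1$ and integers $r_N\ge1$. There are $(m,r_N)$-methods with $m\le(1-\delta)d$ and $\Err=O(1/N^2)$, uniformly in $d$, if and only if $\liminf_N\log r_N/\log N>0$.
\end{corollary}

\begin{proof}
If the limit inferior is positive, apply Theorem~\ref{thm:stored} with $k$ large enough. If it is zero, then for every $p$ some horizon satisfies $N\ge(r_N+p)^{8^p}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Time-invariant recurrences}\label{sec:lti}

For $d\ge N$, Theorem~\ref{thm:partial} accelerates with $m=d-1$ by moving the missing coordinate. A time-invariant recurrence
\begin{equation}\label{eq:lti}
x_{k+1}=x_k-Cs_k-Dg_k,\qquad s_{k+1}=As_k+Bg_k,\qquad s_k\in\R^m,
\end{equation}
cannot do so. On a quadratic with Hessian $S$, its iteration matrix is
\[
\mathcal M(S):=\begin{pmatrix}I-DS&-C\\BS&A\end{pmatrix}.
\]

\begin{theorem}[one missing scalar]\label{thm:lti}
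Let $q=\mu/L\in(0,1)$, $m<d$ and $0<\rho<1$. If $\mathcal M(S)$ has spectral radius at most $\rho$ for every symmetric $S$ with $qI\preceq S\preceq I$, then $\rho\ge1-360\,q$.
\end{theorem}

\begin{proof}
We may assume $q\le1/12$. The function
\[
G(z):=-\begin{pmatrix}I&0\end{pmatrix}\bigl(zI-\mathcal M(qI)\bigr)^{-1}\begin{pmatrix}-D\\B\end{pmatrix}
\]
is holomorphic for $|z|>\rho$, with $G(z)=D/z+O(z^{-2})$ and $G(1)=I/q$. Moreover,
\[
\det\bigl(zI-\mathcal M(qI+\Delta)\bigr)=\det\bigl(zI-\mathcal M(qI)\bigr)\det\bigl(I+\Delta G(z)\bigr).
\]
Let $V$ be a real matrix with $t\in\{1,2\}$ orthonormal columns, and take $\Delta=\lambda VV^\top$ with $0\le\lambda\le\frac12$. It follows that, for $|\zeta|<1$, the matrix $F(\zeta):=\frac12V^\top G(\rho/\zeta)V$ has no eigenvalue in $(-\infty,-1]$.

The function $\kappa(\xi):=(\sqrt{1+\xi}-1)/(\sqrt{1+\xi}+1)$ maps the complement of this ray into the unit disc, with $\kappa(0)=0$ and $\kappa'(0)=1/4$. The Schwarz lemma, applied to $\det\kappa(F(\zeta))$, gives $|\det V^\top DV|\le8^t$. For $t=1$, this bounds the norm of the symmetric part of $D$ by $8$. The determinant of a $2\times2$ matrix is that of its symmetric part plus the square of its skew entry. So the case $t=2$ bounds the norm of the skew part of $D$ by $\sqrt{128}$. Hence $\norm D\le20$.

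For $t=1$, the function $\sqrt{1+F}$ has positive real part and is real on $(-1,1)$. Let $z_1:=(1+\rho)/2$. Harnack's inequality between $\zeta=\rho$ and $\zeta=\rho/z_1$ gives, for every real unit vector $v$,
\[
1+\tfrac12v^\top G(z_1)v\ge\Bigl(\frac{1+\rho}{1+3\rho}\Bigr)^2\Bigl(1+\frac1{2q}\Bigr)\ge\frac14+\frac1{8q}.
\]
Thus $\norm{G(z_1)v}\ge1/(8q)$.

Since $m<d$, there is a unit vector $u$ with $Bu=0$. For $e:=(z_1-1)u+qDu$, the matrix $z_1I-\mathcal M(qI)$ maps $(-Du,0)$ to $(-De,Be)$. Hence $G(z_1)e=Du$, and $\norm e\le160q$. On the other hand, $\norm e\ge(1-\rho)/2-20q$.
\end{proof}

\appendix

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:lower}}

\subsection{From certificates to a hard function}\label{app:duality}

With matrix coefficients, the semidefinite formulation of Performance Estimation is only a relaxation. We round it with the colorful Carath\'eodory theorem for cones~\cite{Barany}: if $b\in\R^P$ lies in the conic hull of each of $P$ sets, it lies in the conic hull of $P$ vectors, one from each set.

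\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau_0$ be the bound of Proposition~\ref{prop:cert} for $\delta/2$. For a trial $\xi$, let
\[
\Phi(\xi):=\bigl((I_{ij})_{i\ne j},\ h_N-\tfrac{\tau_0}2\norm{x_0}^2\bigr)\in\R^P,\qquad P\le(N+2)^2,
\]
and let $\mathbf e_1,\dots,\mathbf e_P$ be the canonical basis of $\R^P$.

\emph{Trials in a subspace.} Let $U\subseteq\R^d$ have codimension at most $\delta d/2$. Feeding the method with vectors of $U$ and projecting its steps onto $U$ gives an $(m,r)$-method on $U$, with $m\le(1-\delta/2)\dim U$. It has the same $\Phi$ on trials whose vectors lie in $U$.

Over finite families of such trials, maximize the sum of the values $h_N$, subject to the sum of each $I_{ij}$ being nonnegative and the sum of $\norm{x_0}^2$ being at most one. This is a semidefinite program in the summed values $h_k$ and the sum of the outer products of the stacked vectors $(x_0,g_0,\dots,g_N)$. Its dual minimizes $\tau$ over certificates.

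The feasible set contains zero and is compact. Indeed, in terms of the summed quantities, $I_{k\star},I_{\star k}\ge0$ give $0\le h_k\le\ip{g_k}{x_k-g_k}$. Hence $\norm{g_k}\le\norm{x_k}$, which bounds all variables by induction on $k$. The maximum is therefore attained and there is no duality gap~\cite[Theorem~30.4]{Rock}. By Proposition~\ref{prop:cert}, the maximum is at least $\tau_0$. By Carath\'eodory's theorem, $\mathbf e_P$ thus lies in the conic hull of $-\mathbf e_1,\dots,-\mathbf e_P$ and of the vectors $\Phi(\xi)$ of at most $P$ trials in $U$.

\emph{A single trial.} Choose $P$ such families successively. For each one, take $U$ orthogonal to $v$, $W_{k,i}v$ and $W_{k,i}^\top v$, for all $i<k$ and all vectors $v$ of the earlier families. This imposes at most $P^2(N+2)^3\le\delta d/2$ conditions. The colorful theorem selects at most one trial from each family. We can absorb the conic weights by rescaling these trials, and by orthogonality $\Phi$ is additive over them. Their sum is a trial with all $I_{ij}\ge0$ and $h_N>\frac{\tau_0}2\norm{x_0}^2$.

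\emph{The function.} Let $h(y):=\max_j\{h_j+\ip{g_j}{y-y_j}\}$, where $j$ includes $\star$, and let $f$ be its Moreau envelope. Then $h(y_k)=h_k$ and $g_k\in\partial h(y_k)$. So $f$ is convex and $1$-smooth, with $\nabla f(x_k)=g_k$, $\min f=f(0)=0$ and $f(x_N)\ge h_N$. We have $x_0\ne0$, since otherwise the method would stay at $0$. Hence $\Err\ge\tau_0/2$, which implies the stated bound.
\end{proof}

\subsection{Clipping}\label{app:clip}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $u(j)$ be the vector with entries $u_e(j)$. By Lemma~\ref{lem:inc}(ii), $\partial u(j)\ge0$ entrywise. Each $w_e$ is a nonnegative, concave and positively homogeneous function of $u\ge0$, hence superadditive and nondecreasing. So $\partial w_e(j)\ge0$, and
\[
\sum_e|\partial w_e(j)|=\partial w(j)\le w(j).
\]
It remains to prove that $T_j\,\partial w(j)\le4$. We may assume $\beta(j)>0$.

For $s\le j$ and $i<j$, let $\alpha_i(s)$ be the $\P_i$-probability of reaching $j$ without visiting an index below $s$. Let $\theta$ be the $\P_j$-probability of stopping or going below $s$ before returning to $j$. Then $\nu_j\theta=T_j(1-\sum_ic_{ji}\alpha_i(s))$. Decomposing into excursions from $j$ gives $\P_j(M\ge s)\le\P_j(\text{no return})/\theta$, and $\nu_j\P_j(\text{no return})$ is the probability of visiting $j$. Hence
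\begin{equation}\label{eq:escape}
T_j\Bigl(1-\sum_ic_{ji}\alpha_i(s)\Bigr)\,\P_j(M\ge s)\le1.
\end{equation}

Let $e^*$ be the largest index such that $U:=\sum_{e\ge e^*}u_e(j)\ge\beta(j)/2$, and let $U':=\sum_{e>e^*}u_e(j)<\beta(j)/2$. With $s:=\min S_{e^*}\le j$ and $s':=\max S_{e^*}+1$, we have $U=\P_j(M\ge s)$ and $U'=\P_j(M\ge s')$. Write $\alpha_i:=\alpha_i(s)$ and $\alpha_i':=\alpha_i(s')$. If $s'>j$, then $U'=0$, and we set $\alpha'_i:=0$.

Let $\tilde u\le u(i)$ be the contribution to $u(i)$ of the walks that reach $j$ without going below $s$. By the Markov property,
\[
\tilde u_e=\alpha_iu_e(j)\ \ (e<e^*),\qquad
\tilde u_{e^*}=\alpha_iu_{e^*}(j)+(\alpha_i-\alpha_i')U',\qquad
\sum_{e>e^*}\tilde u_e=\alpha_i'U'.
\]
The entries of $\tilde u$ add up to $\alpha_i\beta(j)$, and those with $e>e^*$ are at most half of this sum. Since $w=\beta-(2\max_eu_e-\beta)_+$ is nondecreasing in $u$, it follows that
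\[
w(i)\ge\alpha_iw(j)-2(\alpha_i-\alpha_i')U'.
\]
Therefore
\[
\partial w(j)\le w(j)\Bigl(1-\sum_ic_{ji}\alpha_i\Bigr)+2U'\Bigl(1-\sum_ic_{ji}\alpha_i'\Bigr).
\]
As $w(j)\le\beta(j)\le2U$, inequality~\eqref{eq:escape} bounds $T_j$ times each of the two terms by $2$.
\end{proof}

\section{Proof for Section~\ref{sec:stored}}\label{app:nest}

\begin{proof}[Proof of Lemma~\ref{lem:nest}]
The notation is local to this proof. For $1\le j\le K$, let
\[
t_j:=1+\tfrac16\min(j-1,K-j),\qquad T_j:=t_1+\dots+t_j,\qquad T_0:=0.
\]
Then $\Lambda:=T_K=K+\frac16\lfloor(K-1)^2/4\rfloor$ lies in $[K^2/24,K^2]$. Call $j$ goes from $y_{j-1}$ to $(y_j,g_j)$, with $y_{j-1}-y_j=\lambda(u_j+v_j)$. The tilts are $u_1:=0$ and
\[
u_j:=\frac{t_j-1}{a_j-1}\,G_j\quad(j\ge2),\qquad\text{where}\quad
a_j:=\frac\Lambda{\Lambda-T_{j-1}},\quad G_j:=\sum_{i<j}(a_{i+1}-a_i)g_i.
\]

\emph{Summing the inequalities.} Since $a_1=1$,
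\[
h(y_0)-h(y_K)=\sum_ja_j\bigl(h(y_{j-1})-h(y_j)\bigr)+\sum_{i<K}(a_{i+1}-a_i)\bigl(h(y_K)-h(y_i)\bigr).
\]
Bound the first sum by~\eqref{eq:tilt}, and the second by $h(y_K)-h(y_i)\ge\ip{g_i}{y_K-y_i}$. Let
\[
w:=\frac{y_0-y_K}{\lambda\Lambda},\qquad\bar g_j:=\frac{G_j+w}{a_j},\qquad d_j:=g_j-\bar g_j.
\]
Using $\sum_j(u_j+v_j)=\Lambda w$, and then minimizing over the vectors $v_j$, we get
\begin{align*}
\frac{h(y_0)-h(y_K)}\lambda-\Lambda\norm w^2
&\ge\sum_ja_j\bigl(\tfrac12\norm{g_j}^2+\ip{d_j}{u_j}+\tfrac12\norm{v_j}^2-\ip{\bar g_j}{v_j}\bigr)\\
&\ge\sum_ja_j\ip{d_j}{\bar g_j+u_j+\tfrac12d_j}=:\Sigma.
\end{align*}
It suffices to show that $\Sigma\ge\frac\Lambda2(\norm{g_K}^2-\norm w^2)$.

Let $\alpha_j:=t_j/(\Lambda-T_{j-1})$ and $\bar g_{K+1}:=g_K$. Then $\bar g_1=w$ and $\bar g_{j+1}=\bar g_j+\alpha_jd_j$. Moreover, $a_j(\bar g_j+u_j)=\alpha_j\bigl(\Lambda\bar g_j+c_j(\bar g_j-w)\bigr)$, where
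\[
c_j:=\frac{\Lambda(t_j-1)(\Lambda-T_{j-1})}{t_jT_{j-1}}\quad(j\ge2),\qquad c_1:=c_2.
\]
Completing the squares gives
\[
2\Sigma=\Lambda\bigl(\norm{g_K}^2-\norm w^2\bigr)
+\sum_jc_j\bigl(\norm{\bar g_{j+1}-w}^2-\norm{\bar g_j-w}^2\bigr)
+\sum_j\bigl(a_j-(\Lambda+c_j)\alpha_j^2\bigr)\norm{d_j}^2.
\]

\emph{The signs.} The sequence $c_j$ is nonnegative and nonincreasing. Indeed, while $t_j$ increases, both $(t_j-1)/T_{j-1}$ and $(\Lambda-T_{j-1})/t_j$ decrease. Afterwards, both $1-1/t_j$ and $(\Lambda-T_{j-1})/T_{j-1}$ are nonincreasing. Summation by parts shows that the first sum is nonnegative.

In the second sum, the term $j=1$ is nonnegative because $\alpha_1=1/\Lambda$ and $c_2\le\Lambda(\Lambda-1)$. For $j\ge2$, the required inequality is
\[
\frac{t_j^2}{\Lambda-T_{j-1}}+\frac{t_j(t_j-1)}{T_{j-1}}\le1.
\]
It is an equality for $j=K$. Otherwise, let $e:=\min(j-1,K-j)\ge1$. Then $\Lambda-T_{j-1}\ge(e+1)(e+12)/12$ and $T_{j-1}\ge e(e+11)/12$, so the left-hand side is at most
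\[
\frac{(e+6)^2}{3(e+1)(e+12)}+\frac{e+6}{3(e+11)}\le\frac23+\frac13.\qedhere
\]
\end{proof}

\end{document}
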